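# Exact coupling of the tracking errors in adaptive control

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask whether the tracking errors of an adaptive controller can coincide, from a finite random time on, with an i.i.d. sequence having the density of the noise. We consider multivariate causal ARMAX models with known high frequency gain, under an excitation condition, the noise being i.i.d. with moments of all orders. For ARX models, the unmodified least squares tracker has this property if and only if the noise is Gaussian. For passive ARMAX models and a centered reference trajectory, we feed a recursive kernel density estimator back into the control. The resulting randomized tracker has the property for every noise density whose square root has Sobolev regularity larger than one. The centering condition cannot be dropped, whatever the controller. Whenever the property holds, every test designed for an independent sample keeps its asymptotic level in closed loop after a growing learning period.**

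## I. INTRODUCTION

The self-tuning regulator of Åström and Wittenmark [1] is well understood as regards stability, cost and parameter estimation [4], [10], [14], [15], [23], [26]. Much less is known about the law of the signal that it produces. Bercu and Portier [5], [6] showed that a kernel density estimator built on the tracking errors obeys several limit theorems known for independent samples. They left aside the Bickel-Rosenblatt test [8], which appeared out of reach in closed loop. We address the question behind their work: when can the whole sequence of tracking errors be treated as an independent sample?

We study the $d$-dimensional model $A(R)X_n=B(R)U_n+C(R)\varepsilon_n$, where $R$ is the backward shift and
$$A(R)=I_d-\sum_{i=1}^pA_iR^i,\qquad B(R)=\sum_{i=1}^qB_iR^i,\qquad C(R)=I_d+\sum_{i=1}^rC_iR^i .$$
Here $p,q\ge1$, $r\ge0$ and $B_1=I_d$. Let $\theta^t=(A_1,\dots,A_p,B_2,\dots,B_q,C_1,\dots,C_r)$. Let $\Psi_n\in\mathbb R^\delta$ stack $X_n,\dots,X_{n-p+1}$, then $U_{n-1},\dots,U_{n-q+1}$, then $\varepsilon_n,\dots,\varepsilon_{n-r+1}$. The model reads
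$$X_{n+1}=\theta^t\Psi_n+U_n+\varepsilon_{n+1}.\tag{1}$$
Throughout, $(\varepsilon_n)_{n\geq1}$ is i.i.d. and centered, with an unknown density $f$ and finite moments of all orders. Initial values are deterministic, and noises and residuals vanish for $n\le0$. The reference trajectory $(x_n^*)$ is deterministic and bounded.

The extended least squares (ELS) estimator is
$$\widehat\theta_{n+1}=\widehat\theta_n+S_n^{-1}\Phi_n(X_{n+1}-U_n-\widehat\theta_n^{\,t}\Phi_n)^t,\qquad S_n=S+\sum_{k=0}^n\Phi_k\Phi_k^t,$$
where $S$ is positive definite. As in [15], $\Phi_n$ is obtained from $\Psi_n$ by replacing $\varepsilon_k$ with $\widehat\varepsilon_k=X_k-U_{k-1}-\widehat\theta_k^{\,t}\Phi_{k-1}$. For $r=0$, this is ordinary least squares. The standard control is
$$U_n=x_{n+1}^*-\widehat\theta_n^{\,t}\Phi_n,\tag{2}$$
and the tracking error is $e_n=X_n-x_n^*$.

Denote by $\mu$ the law of an i.i.d. sequence with density $f$. For a random sequence $y=(y_n)$, set
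$$\Delta_n(y)=\sup_A\big|\mathbb P\big((y_{n+1},y_{n+2},\dots)\in A\big)-\mu(A)\big|.$$
We say that $y$ is *eventually i.i.d.* if $\Delta_n(y)\to0$. By Goldstein's coupling theorem [13], this holds if and only if an extension of the probability space carries a sequence $\varepsilon'$ with law $\mu$ and an a.s. finite time $T$ such that
$$y_n=\varepsilon_n'\qquad\text{for all } n>T.\tag{3}$$

One would not expect (3) for tracking errors. Write $e_{n+1}=\varepsilon_{n+1}+\pi_n$. The regret $\sum_{k\le n}\|\pi_k\|^2$ of least squares grows like $\log n$ [4], [14]. For Gaussian noise, the conditional law of the future errors given any finite past is therefore singular with respect to $\mu$. We show that averaging over this past can nevertheless remove the singularity, on the whole infinite horizon.

The closest earlier work concerns residuals. Normalized recursive residuals are exactly i.i.d. in Gaussian regression with a fixed design [9]. In closed loop, the same is true when $\theta$ is drawn from a suitable Gaussian prior, which underlies the Bayesian embedding of Kumar [21]. This does not give their law at a fixed $\theta$. The fact that $W_t-\int_0^tW_s\,ds/s$ is a Brownian motion whenever $W$ is one [18] is a continuous analogue, as is Khmaladze's transform [19]. Beyond such exact situations, limit theorems have been obtained for particular statistics: partial sums [27], the Bickel-Rosenblatt statistic [2], [22], [25], and measures of serial dependence [11]. We know of no earlier result of type (3) for an adaptive controller at a fixed parameter.

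Section II constructs a corrected control. Section III states the main results, Section IV applies them to testing, and Section V contains the proofs.

## II. ON THE CORRECTED CONTROL

Let $m=d\delta$. We identify a $\delta\times d$ matrix $\tau$ with the vector of $\mathbb R^m$ formed by its columns, so that $\tau^t\phi=(I_d\otimes\phi^t)\tau$.

Given a sequence $z$ in $\mathbb R^d$, let $\phi_n(\tau,z)$ be the regression vector built from outputs $x_k^*+z_k$, noises $z_k$ and inputs $x^*_{k+1}-\tau^t\phi_k(\tau,z)$, starting from zero. Thus
$$\phi_{n+1}(\tau,z)=F(\tau)\phi_n(\tau,z)+D^*x^*_{n+1}+Dz_{n+1},\tag{4}$$
where $F$ is affine and $D^*,D$ are constant matrices. Let $C_\tau$ be the noise polynomial read from $\tau$. Define the $d\times m$ matrices $G_n(\tau,z)$, with zero initial values, by
$$C_\tau(R)G_n(\tau,z)=I_d\otimes\phi_n(\tau,z)^t.\tag{5}$$

Alongside ELS, we run a second estimator $\vartheta_n$ with residuals
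$$y_{n+1}=X_{n+1}-U_n-\vartheta_n^t\Lambda_n,$$
where $\Lambda_n$ is $\Psi_n$ with $y$ in place of $\varepsilon$. It uses auxiliary variables $\omega_j$, uniform on $[0,1]^m$, and $\xi_n$, uniform on the ball of radius $n^{-2}$ in $\mathbb R^m$. They are independent of each other and of the noise.

*Score.* Let $K$ be a Lipschitz density with compact support, let $\alpha=1/(d+6)$, and set
$$\widehat f_n(x)=\frac1n\sum_{i=1}^n i^{\alpha d}K\big(i^\alpha(y_i-x)\big).\tag{6}$$
At time $n=2^j$, put $\widehat g=\widehat f_n^{\,1/2}$ and $\ell_j=n^{\alpha/4}$. For each vector $u$ of the canonical basis, the corresponding coordinate of $\widehat\psi_j(x)$ is
$$2\ell_j\left(\frac{\widehat g(x-u/\ell_j)}{\widehat g(x)}-1\right)\quad\text{truncated to }[-\ell_j,\ell_j],$$
or zero if $\widehat g(x)=0$. Set $\widehat{\mathcal I}_j=\int\widehat\psi_j\widehat\psi_j^{\,t}\widehat f_n$.

*Gradient.* Let $\overline\theta_j$ be the point of the lattice $2^{-j/4}(\mathbb Z^m+\omega_j)$ closest to $\widehat\theta_{2^j}$. For $2^j\le n<2^{j+1}$, set $\widehat G_n=G_n(\overline\theta_j,y)$. The index $j$ is always tied to the current time in this way.

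*Update.* Start from $\vartheta_0=\widehat\theta_0$, $\vartheta_1=\widehat\theta_1$ and $\widehat J_0=I_m$. For $n\geq1$, let
$$\widehat J_n=\widehat J_{n-1}+\widehat G_n^t\widehat{\mathcal I}_j\widehat G_n,\qquad
\vartheta_{n+1}=\vartheta_n+\widehat J_n^{-1}\widehat G_n^t\widehat\psi_j(y_{n+1})+\xi_{n+1}.\tag{7}$$
Whenever (7) produces a value $\vartheta_n$ farther than $(\log n)^2/\sqrt n$ from $\widehat\theta_n$, it is *reset* to $\widehat\theta_n$.

*Control.* The corrected control is
$$U_n=x^*_{n+1}-\vartheta_n^t\Lambda_n\tag{8}$$
if this value lies within $(n+1)^{-1/3}$ of (2), and it is (2) otherwise. It uses neither $\theta$ nor $f$.

Estimated scores and discretized pilots come from adaptive estimation [7], [20], see also [24]. Rounding on a randomly shifted lattice is borrowed from reproducible learning [17].

## III. MAIN RESULTS

Let $\phi_n=\phi_n(\theta,\varepsilon)$ be the regression vector of the ideal closed loop. We use the following assumptions.

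**Causality [A1].** *The polynomial $\det(z^{-1}B(z))$ has no zero in the closed unit disk.*

**Passivity [A2].** *The polynomial $\det C(z)$ has no zero in the closed unit disk, and $C^{-1}(z)+C^{-1}(z)^*>I_d$ on the unit circle.*

**Excitation [A3].** *Almost surely, $\liminf n^{-1}\lambda_{\min}\big(\sum_{k=n}^{2n-1}\phi_k\phi_k^t\big)>0$.*

**Density [A4].** *The function $\sqrt f$ belongs to the Sobolev space $H^s(\mathbb R^d)$ for some $s>1$.*

**Centering [A5].** *For every $\eta>0$, $\sum_{k\le n}x_k^*=O(n^{1/2+\eta})$.*

*Remark 1:* When $r=0$, [A3] holds for every bounded reference as soon as the part of $\phi_n$ driven by the noise has a nonsingular stationary covariance. This is so if $q=1$. It is also so if $d=1$, the polynomials $A-1$ and $z^{-1}B$ are coprime and $(A_p,B_q)\ne0$, which is the usual condition of [14]. When $r\ge1$, the reference must provide excitation. For instance, $x_n^*=(-1)^n$ satisfies [A3] and [A5] when $d=p=q=r=1$.

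Assumption [A4] is slightly stronger than finite Fisher information, which corresponds to $s=1$. It covers the three densities simulated in [5].

Our first result concerns the unmodified least squares tracker.

**Theorem 1:** *Let $r=0$, assume [A1] and [A3], and use the standard control (2).*

1. *If $f$ is Gaussian, then $(e_n)$ is eventually i.i.d.*
2. *If $f$ is not Gaussian, then $\Delta_n(e)=1$ for every $n$.*

*Remark 2:* Even in the Gaussian case $\Delta_0(e)=1$, since by (15) below the likelihood ratio of $(e_1,\dots,e_N)$ tends to infinity in probability. The whole sequence is thus singular with respect to $\mu$, while its tails converge to $\mu$ in total variation. The sequence $\varepsilon'$ in (3) is not the actual noise.

The second result shows that estimating $f$ inside the loop removes the Gaussian restriction, even for colored noise.

**Theorem 2:** *Assume [A1] to [A5] and use the corrected control. Then $(e_n)$ is eventually i.i.d. Moreover, $e_n-\varepsilon_n=O(n^{-1/2+\eta})$ a.s. for every $\eta>0$.*

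*Remark 3:* If $f$ is known to be symmetric, one may replace $\widehat\psi_j$ by its odd part and drop [A5]. Indeed, [A5] only serves to control the effect of $\int\widehat\psi_jf$, which then vanishes.

Without symmetry, no controller can dispense with centering. Let $f_1$ be the density of a standard Gumbel variable minus its mean, and let $f_\lambda(x)=f_1(x/\lambda)/\lambda$.

**Theorem 3:** *Consider the scalar model $X_{n+1}=\theta X_n+U_n+\varepsilon_{n+1}$ with noise density $f_\lambda$, which satisfies [A1] to [A4]. Suppose that $n^{-1}\sum_{k\le n}x_k^*$ does not tend to zero. Take any nonanticipative, possibly randomized, control law which does not depend on $(\theta,\lambda)$. Then the set of $(\theta,\lambda)$ for which $(e_n)$ is eventually i.i.d. with density $f_\lambda$ has Lebesgue measure zero.*

*Remark 4:* For this model, Theorems 2 and 3 show that exact coupling at all parameters is achievable for regulation around zero, and for no other constant set point.

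## IV. APPLICATION TO GOODNESS-OF-FIT TESTS

**Corollary 1:** *Assume the hypotheses of Theorem 1 with Gaussian noise, or those of Theorem 2. Let $k_n\to\infty$, however slowly. Then*
$$\sup_A\big|\mathbb P\big((e_{k_n+1},\dots,e_{k_n+n})\in A\big)-\mathbb P\big((\varepsilon_1,\dots,\varepsilon_n)\in A\big)\big|\longrightarrow0 .$$
*Moreover, $(e_n)$ a.s. belongs to every tail event of $\mu$-probability one.*

*Proof:* The supremum is at most $\Delta_{k_n}(e)$. The second claim follows from (3). ∎

Consider for example $\mathcal H_0: f=f_0$. Let $f_n$ be the Parzen-Rosenblatt estimator with kernel $K$ and bandwidth $h_n$, built on $e_{k_n+1},\dots,e_{k_n+n}$. With $K_h=h^{-d}K(\cdot/h)$, the Bickel-Rosenblatt statistic is
$$nh_n^d\int\big(f_n-K_{h_n}*f_0\big)^2 .$$
Under the hypotheses of Corollary 1, it has the same limit law as for an independent sample, with the same centering and scaling, whenever the latter limit exists. No additional condition on the kernel or the bandwidth is needed. The same holds for Kolmogorov-Smirnov, rank and independence tests, and critical values may be simulated from independent samples.

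With the standard control, this validates the level of every test of normality in the setting of Theorem 1. With the corrected control, it also gives the asymptotic power against any fixed alternative covered by Theorem 2.

*Remark 5:* The recursive estimator of [5] needs no learning period. By (3), its versions built on $e$ and on $\varepsilon'$ differ a.s. by $O(1/n)$ uniformly on $\mathbb R^d$, for any bounded kernel and any bandwidths.

## V. PROOFS

Let $\mathcal F_n$ be generated by $\varepsilon_1,\dots,\varepsilon_n$ and all the auxiliary variables, and let $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$. Unless stated otherwise, estimates are almost sure. Constants in $O$ and $\lesssim$ may depend on the path, but not on time indices.

We write $\widetilde O(n^a)$ for a quantity which is $O(n^{a+\eta})$ for every $\eta>0$. Thus $\varepsilon_n=\widetilde O(1)$, and stable linear filters preserve such bounds. For symmetric matrices, $J_n\asymp n$ means that all eigenvalues are of exact order $n$.

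We freely use three martingale facts [12], [16].

- A nonnegative adapted series converges wherever the series of its conditional expectations does.
- A martingale converges wherever the conditional absolute moments of its increments, of some order in $[1,2]$, are summable (Chow's theorem).
- A Hilbert space valued martingale with increasing process $v_n$ is $O(\sqrt{1+v_n}\log(2+v_n))$.

The positive results follow one plan. The likelihood ratio of the errors at time $N$ is at most of order $N^{m/2}$, and it decays rapidly when the estimator leaves a ball of radius $N^{-1/2}$ around $\theta$. Integration over the distant past then contributes the volume $N^{-m/2}$ of this ball.

### A. Four lemmas

**Lemma 1:** *Assume [A1] to [A3]. Let the control be (2) plus an $\mathcal F_n$-measurable term $w_n$ with $\|w_n\|\le(n+1)^{-1/3}$. Then $S_n\asymp n$ and*
$$\|\widehat\theta_n-\theta\|^2=O\Big(\frac{\log n}n\Big),\qquad\theta^t\Psi_n-\widehat\theta_n^{\,t}\Phi_n=\widetilde O(n^{-1/2}),\qquad\Psi_n-\phi_n=\widetilde O(n^{-1/3}).$$
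*If $w=0$, then $\Psi_n-\phi_n=\widetilde O(n^{-1/2})$.*

*Proof:* We are running the ELS tracker with the bounded predictable reference $x^*_{n+1}+w_n$. Put $s_n=2+\operatorname{tr}S_n$. Under [A1], [A2] and our moment assumption, Theorem 1 of [15] and the basic ELS estimates [10], [23] state that
$$\sum_{k\le n}\|e_{k+1}-w_k-\varepsilon_{k+1}\|^2=\widetilde O(1),$$
$$\sum_{k\le n}\|\widehat\varepsilon_k-\varepsilon_k\|^2=O(\log s_n),\qquad\|\widehat\theta_{n+1}-\theta\|^2=O\Big(\frac{\log s_n}{\lambda_{\min}(S_n)}\Big).$$
By [A1], $F(\theta)$ has spectral radius less than one. By (1) and (4),
$$\Psi_{n+1}-\phi_{n+1}=F(\theta)(\Psi_n-\phi_n)+D^*(e_{n+1}-\varepsilon_{n+1}).\tag{9}$$
Hence $\sum_{k\le n}\|\Psi_k-\phi_k\|^2=o(n)$, and $s_n\lesssim n+\log s_n$ gives $s_n=O(n)$. It follows that $\sum_{k\le n}\|\Phi_k-\phi_k\|^2=o(n)$. Now [A3] yields $S_n\asymp n$ and the rate of $\widehat\theta_n$.

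The same estimates give $\Phi_n=\widetilde O(1)$. Since $C(R)(\widehat\varepsilon_{n+1}-\varepsilon_{n+1})=(\theta-\widehat\theta_{n+1})^t\Phi_n$, we get $\Phi_n-\Psi_n=\widetilde O(n^{-1/2})$. Therefore
$$e_{n+1}-\varepsilon_{n+1}-w_n=\theta^t\Psi_n-\widehat\theta_n^{\,t}\Phi_n=\widetilde O(n^{-1/2}),$$
and (9) gives the remaining claims. ∎

Let now $y_{n+1}=\varepsilon_{n+1}+\pi_n$, where $(\pi_n)$ is any adapted sequence. Set
$$L_{n,N}=\prod_{k=n}^{N-1}\frac{f(\varepsilon_{k+1})}{f(y_{k+1})},$$
with $L_{n,N}=\infty$ if a denominator vanishes. Let $\Xi$ generate $\mathcal F_n$ and put $v=(y_{n+1},\dots,y_N)$. Every $\mathcal F_N$-measurable variable is a function of $(\Xi,v)$. We denote by $\mathbb E^v$ integration over $\Xi$ under its marginal law, with $v$ held fixed.

**Lemma 2:** *Suppose that for every $\gamma>0$ there are an integer $n$, a constant $\kappa$ and events $E_N\in\mathcal F_N$ such that, for all $N>n$,*
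$$\mathbb P(E_N)\ge1-\gamma,\qquad L_{n,N}<\infty\text{ on }E_N,\qquad\sup_v\mathbb E^v[L_{n,N}\mathbb I_{E_N}]\le\kappa .$$
*Then $y$ is eventually i.i.d.*

*Proof:* Given $\Xi$, the density of $v$ is $\prod f(y_{k+1}-\pi_k)$, which equals $L_{n,N}\prod f(y_{k+1})$ on $E_N$. By Fubini's theorem, the law $\nu$ of $(y_k)_{k>n}$ satisfies $\nu(A)\le\gamma+\kappa\mu(A)$ for all cylinder sets. By approximation, this holds for all Borel sets.

The absolutely continuous part $\varphi\,d\mu$ of $\nu$ thus has mass at least $1-\gamma$. By the reverse martingale theorem and Kolmogorov's zero-one law, the conditional expectation of $\varphi$ given the coordinates after $l$ tends to $\int\varphi\,d\mu$ in $L^1(\mu)$. Hence $\limsup_l\Delta_l(y)\le\gamma$. ∎

The next lemma is a form of the quadratic identity behind the logarithm laws [14], [29]. Let $G_n=\widetilde O(1)$ be adapted matrices, let $\Sigma$ and $J_{-1}$ be positive definite, and suppose that
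$$J_n=J_{-1}+\sum_{k=0}^nG_k^t\Sigma G_k\asymp n .$$
Let $\chi_k=\chi(\varepsilon_k)$ be centered with a finite moment of order larger than two, and put
$$M_n=\sum_{k<n}G_k^t\chi_{k+1}=\widetilde O(n^{1/2}),\qquad P_n=G_nJ_{n-1}^{-1}M_n=\widetilde O(n^{-1/2}).\tag{10}$$
Define $M_n'$ and $P_n'$ in the same way from a second such function $\chi'$.

**Lemma 3:** *If $\mathbb E[\chi_1'\chi_1^t]=\sigma\Sigma$ for a real $\sigma$, and $J_n$ has order $m_0$, then*
$$M_N^tJ_{N-1}^{-1}M_N'=\sum_{k<N}\big(P_k^t\chi'_{k+1}+\chi_{k+1}^tP_k'-P_k^t\Sigma P_k'\big)+\sigma m_0\log N+O(1).$$

*Proof:* We have $J_k^{-1}=J_{k-1}^{-1}-J_{k-1}^{-1}G_k^t\Sigma G_kJ_{k-1}^{-1}+\widetilde O(k^{-3})$. The increment of the left side is therefore the $k$-th summand, plus $\chi_{k+1}^tG_kJ_k^{-1}G_k^t\chi'_{k+1}$, plus a summable term
$$\widetilde O(k^{-3/2})\big(1+\|\chi_{k+1}\|+\|\chi'_{k+1}\|\big).$$
By Chow's theorem, the second term can be replaced by its conditional mean, up to a convergent series. This mean is
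$$\sigma\operatorname{tr}(J_k^{-1}G_k^t\Sigma G_k)=\sigma(\log\det J_k-\log\det J_{k-1})+\widetilde O(k^{-2}).$$
It remains to use $\log\det J_N=m_0\log N+O(1)$. ∎

Under [A4], we may take $1<s\le2$. Put $g=\sqrt f$ and $R_h=g(\cdot+h)-g-h^t\nabla g$. Plancherel's formula gives
$$\|g(\cdot+h)-g\|_2\lesssim\|h\|,\qquad\|\nabla g(\cdot+h)-\nabla g\|_2\lesssim\|h\|^{s-1},\qquad\|R_h\|_2\lesssim\|h\|^s.\tag{11}$$
The score is $\psi=-2\nabla g/g$ on $\{g>0\}$ and zero elsewhere. Recall that $\nabla g=0$ a.e. on $\{g=0\}$. The score is centered, and $\mathcal I=\int\psi\psi^tf$ is positive definite.

Let $u$ be a unit vector and $\ell>0$. Where $|u^t\psi|>\ell$, the inequality $g(\cdot+h)\ge0$ gives $R_h\ge|u^t\psi|g/\ell$ for one of the two choices $h=\pm4u/\ell$. Hence
$$\int_{|u^t\psi|>\ell}(u^t\psi)^2f\lesssim\ell^{2-2s}.\tag{12}$$
In particular, $\psi(\varepsilon_1)$ has a finite moment of order $1+s$.

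**Lemma 4:** *Assume [A4], and take $\chi=\psi$, $\Sigma=\mathcal I$ and $m_0=m$. Suppose that, for some $c>0$ and some random vectors $Z_n$,*
$$Z_n=J_{n-1}^{-1}M_n+\widetilde O(n^{-1/2-c}),\qquad\pi_n=-G_nZ_n+\widetilde O(n^{-1/2-c}).\tag{13}$$
*Then, a.s., for every large $n$ there is a finite $\kappa$ such that*
$$L_{n,N}\le\kappa N^{m/2}\exp\big(-N\|Z_N\|^2/\kappa\big)\qquad\text{for all }N>n.\tag{14}$$

*Proof:* Since $\pi_k=\widetilde O(k^{-1/2})$, the series $\sum\|\pi_k\|^{1+s}$ converges. Write $\psi_{k+1}=\psi(\varepsilon_{k+1})$ and
$$\zeta_k=\frac{g(y_{k+1})}{g(\varepsilon_{k+1})}-1=-\frac12\pi_k^t\psi_{k+1}+\varrho_k,\qquad\mathbb E_k\varrho_k^2\lesssim\|\pi_k\|^{2s}.$$
The series $\sum\varrho_k^2$, $\sum|\varrho_k\pi_k^t\psi_{k+1}|$ and $\sum|\pi_k^t\psi_{k+1}|^{1+s}$ converge. Thus $\sum|\zeta_k|^3<\infty$, and $f(y_{k+1})>0$ for large $k$.

Next, $\mathbb E_k(1+\zeta_k)^2=1-\int_{g=0}R_{\pi_k}^2$, so that
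$$-2\,\mathbb E_k\varrho_k=\mathbb E_k\zeta_k^2+O(\|\pi_k\|^{2s})=\tfrac14\pi_k^t\mathcal I\pi_k+O(\|\pi_k\|^{1+s}).$$
By Chow's theorem, $\sum(\varrho_k-\mathbb E_k\varrho_k)$ and $\sum\big((\pi_k^t\psi_{k+1})^2-\pi_k^t\mathcal I\pi_k\big)$ converge. Expanding $-2\log(1+\zeta_k)$, we obtain for large fixed $n$
$$\log L_{n,N}=\sum_{k<N}\big(\pi_k^t\psi_{k+1}+\tfrac12\pi_k^t\mathcal I\pi_k\big)+O(1).$$
By (13), replacing $\pi_k$ with $-P_k$ changes the sum by $O(1)$. Lemma 3 then gives
$$\log L_{n,N}=\frac m2\log N-\frac12M_N^tJ_{N-1}^{-1}M_N+O(1).\tag{15}$$
Since $N\|Z_N\|^2\lesssim1+M_N^tJ_{N-1}^{-1}M_N$, (14) follows. ∎

### B. Proof of Theorem 1, Gaussian noise

Here $\Phi_k=\Psi_k$. With $b_k=D^*x_k^*+De_k$, the controller obeys
$$\Phi_{k+1}=F(\widehat\theta_k)\Phi_k+b_{k+1},\qquad\widehat\theta_{k+1}=\widehat\theta_k+S_k^{-1}\Phi_ke_{k+1}^t.\tag{16}$$
Thus $\widehat\theta_N$ is a smooth function of $(e_1,\dots,e_N)$. We also have
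$$\widehat\theta_k-\theta=S_{k-1}^{-1}\Big(S(\widehat\theta_0-\theta)+\sum_{i<k}\Phi_i\varepsilon_{i+1}^t\Big).\tag{17}$$
For Gaussian noise with covariance $\Gamma$, the score is $\psi(x)=\Gamma^{-1}x$. By Lemma 1 and (17), Lemma 4 applies with $y=e$, $G_k=I_d\otimes\Phi_k^t$, $J_k=\Gamma^{-1}\otimes S_k$ and $Z_k=\widehat\theta_k-\theta$.

To integrate (14), we show that early errors move $\widehat\theta_N$ in every direction, uniformly in $N$.

**Lemma 5:** *Almost surely, for all large $n$ and all $N>2n$, the following holds. Regard $\widehat\theta_N$ as a function of $u=(e_{n+1},\dots,e_{2n})$, the other errors being fixed. At the observed $u$, its derivative has $m$ singular values at least $1/n$. Within distance $1/n$ of this point, its second derivative has norm at most $n$.*

*Proof:* Put $\eta=1/100$ and $a_{i+1}=iS_i^{-1}\Phi_i$. Choose $\rho\in(0,1)$ such that any product of $l$ matrices $F(\tau)$, with complex arguments close enough to $\theta$, is $O(\rho^l)$.

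Let $z_i$ stand for $a_i$ or $b_i$, with $z_i=0$ for $i\le0$. The sequence $(\rho^{l/2}z_{i-l})_{l\ge0}$ is an adapted element of $\ell^2$ with norm $\widetilde O(1)$. The martingale bound in this Hilbert space, together with $\pi_i=\widetilde O(i^{-1/2})$, gives
$$\Big\|\sum_{i\le k}z_{i-l}e_{i+1}^t\Big\|\lesssim\rho^{-l/2}k^{1/2+\eta}\qquad\text{for all }k\geq1,\ l\geq0.\tag{18}$$
From now on the path is fixed.

Take complex vectors $h_i$ with $\|h_i\|<n^{-1/4}$ for $n<i\le2n$, and $h_i=0$ otherwise. Run (16) with $e+h$ in place of $e$, using transposes without conjugation, and mark the results with a prime. We prove by induction that, for large $n$ and uniformly in $h$,
$$\|\widehat\theta_i'-\widehat\theta_i\|\le n^{-1/5}\qquad\text{for all }i\ge n.\tag{19}$$

Assume (19) for $n\le i\le k$, and write $F_i'=F(\widehat\theta_i')$. Subtracting the two recursions for the regressors gives, in this range,
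$$\|\Phi_i'-\Phi_i\|\lesssim n^{-1/5}i^\eta,\qquad\sum_{l\le i}\|\Phi_l'-\Phi_l\|^2\lesssim n^{-2/5}i .$$
The second bound uses Young's inequality and $\operatorname{tr}S_i\lesssim i$. Hence $\|S_i'-S_i\|\lesssim n^{-1/5}i$. So $S_i'$ is invertible and $\|(S_i')^{-1}-S_i^{-1}\|\lesssim n^{-1/5}/i$. The increments of $\widehat\theta_i'$ are then $O(i^{-1+2\eta})$, and those of $(S_i')^{-1}$ are $O(i^{-2+2\eta})$.

For $0\le l\le i-n$, put $Q_{i,l}=(S_i')^{-1}F'_{i-1}\cdots F'_{i-l}$. Since $i\le(l+1)(i-l)$,
$$\|Q_{i,l}\|\lesssim\rho^l/i,\qquad\|Q_{i+1,l}-Q_{i,l}\|\lesssim(l+1)^2\rho^l\,i^{-2+2\eta}.$$
Let $H$ be any matrix of bounded norm. Abel summation and (18) show that, over any interval of indices $i$ contained in $(n+l,k]$,
$$\Big\|\sum_iQ_{i,l}Hz_{i-l}e_{i+1}^t\Big\|\lesssim(l+1)^2\rho^{l/2}n^{-1/2+3\eta}.\tag{20}$$

Now $\widehat\theta'_{k+1}=\widehat\theta_n+\sum_{i=n}^k(S_i')^{-1}\Phi_i'(h_{i+1}+e_{i+1})^t$. In the terms containing $h_{i+1}$, we remove the primes at a total cost $O(n^{-9/20+\eta})$. In the others, we insert
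$$(S_i')^{-1}\Phi_i'=Q_{i,i-n}\Phi_n+\sum_{l<i-n}Q_{i,l}(b_{i-l}+Dh_{i-l}).$$
The initial term contributes $O(n^{-1+2\eta})$, and (20) controls the terms in $b$. Since $\widehat\theta_{k+1}-\widehat\theta_n=O(n^{-1/2+\eta})$, we obtain
$$\widehat\theta'_{k+1}-\widehat\theta_{k+1}=\sum_{i=n}^kS_i^{-1}\Phi_ih_{i+1}^t+\sum_{i=n}^k\sum_{l<i-n}Q_{i,l}Dh_{i-l}e_{i+1}^t+O(n^{-2/5}).\tag{21}$$
Both sums are $O(n^{-1/4+\eta})$ by the triangle inequality. This closes the induction.

Consequently, $\widehat\theta_N'$ is holomorphic in $h$. Cauchy's estimates and (19) bound its second derivative by $O(n^{3/10})$ on the ball of radius $n^{-1/4}/2$, which proves the second claim.

For the first claim, take $h_i=\zeta^ta_i$ for $n<i\le2n$, where $\zeta$ is a complex $\delta\times d$ matrix with $\|\zeta\|<n^{-1/4-2\eta}$. Now (20) also applies to the double sum in (21), so that
$$\widehat\theta_N'-\widehat\theta_N=H_n\zeta+O(n^{-2/5}),\qquad H_n=\sum_{i=n}^{2n-1}iS_i^{-1}\Phi_i\Phi_i^tS_i^{-1}.$$
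By Cauchy's estimates, the derivative in $\zeta$ at zero is left multiplication by $H_n$, up to $o(1)$ uniformly in $N$. Moreover,
$$H_n\ge n\big(S_{n-1}^{-1}-S_{2n-1}^{-1}\big)-o(1)I_\delta .$$
By [A3] and Lemma 1, $S_{2n-1}\ge(1+c_0)S_{n-1}$ for some $c_0>0$ and all large $n$. Hence $H_n^{-1}$ is bounded. The map $\zeta\mapsto h$ has norm $O(n^{1/2+\eta})$, so the $m$ singular values in question are at least of order $n^{-1/2-\eta}$. ∎

We can now conclude. Fix $\gamma>0$. Let $E_N$ be the event on which the conclusion of Lemma 5 holds for $(n,N)$, $\|u\|\le\kappa$, and $L_{2n,N}$ satisfies the inequality in (14). Choosing $n$ and then $\kappa$ large, we have $\mathbb P(E_N)\ge1-\gamma$ for all $N>2n$.

Fix all the errors except $u$, and let $\mathcal E$ be the set of $u$ for which $E_N$ holds. Cover $\mathcal E$ by balls of radius $1/(2n^2)$ centered in $\mathcal E$, their number being bounded in terms of $n,d,\kappa$. On each ball, the derivative of $\widehat\theta_N$ is within $1/(2n)$ of its value at the center. Consider the $m$-planes orthogonal to the kernel of the derivative at the center. Along these planes, $\widehat\theta_N$ multiplies distances by at least $1/(2n)$. Fubini's theorem gives
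$$\operatorname{Leb}\{u\in\mathcal E:\|\widehat\theta_N-\theta\|\le x\}\le\kappa'x^m\qquad\text{for all }x>0,$$
where $\kappa'$ depends only on $n,d,m,\kappa$.

Given $e_1,\dots,e_n$, the density of $u$ is at most $\|f\|_\infty^n$. Hence
$$\mathbb E^v[L_{2n,N}\mathbb I_{E_N}]\le\kappa\kappa'\|f\|_\infty^n\,N^{m/2}\int_0^\infty x^m\,\frac{2Nx}\kappa\,e^{-Nx^2/\kappa}\,dx .$$
The right side is finite and does not depend on $N$ or $v$. Lemma 2 completes the proof. ∎

### C. Proof of Theorem 1, non-Gaussian noise

Let $\Gamma$ be the covariance of the noise. Stein's identity $\mathbb E[\varphi(\varepsilon_1)\varepsilon_1]=\Gamma\,\mathbb E[\nabla\varphi(\varepsilon_1)]$ fails for some $\varphi(x)=\cos(u^tx)$ or $\sin(u^tx)$. Otherwise, the characteristic function would solve the Gaussian differential equation. Put
$$\chi(x)=\varphi(x)-\mathbb E[\varphi(\varepsilon_1)]-x^t\,\mathbb E[\nabla\varphi(\varepsilon_1)].$$
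Both $\chi(\varepsilon_1)$ and $\nabla\chi(\varepsilon_1)$ are centered. For some coordinate function $\chi'$, we have $\sigma=\mathbb E[\chi(\varepsilon_1)\chi'(\varepsilon_1)]\neq0$.

Use (10) with $G_k=\phi_k^t$, $\Sigma=1$ and $J_{-1}=S$. Lemma 3, applied to the pair $(\chi,\chi)$, gives
$$\sum_{k<N}P_k^2\le2\sum_{k<N}P_k\chi_{k+1}+O(\log N).$$
Hence $\sum_{k<N}P_k^2=O(\log N)$, and likewise for $P'$. The martingale sums in Lemma 3 are therefore $o(\log N)$. Moreover, $M_N^tJ_{N-1}^{-1}M_N'$ is bounded in probability, since $\mathbb E\|M_N\|^2+\mathbb E\|M_N'\|^2=O(N)$. Thus
$$\frac1{\log N}\sum_{k<N}P_kP_k'\longrightarrow\sigma\delta\qquad\text{in probability}.\tag{22}$$

Let $P_k(z)$ denote $P_k$ computed with a sequence $z$ in place of $\varepsilon$, and set
$$T_N(z)=\sum_{k<N}P_k(z)\chi'(z_{k+1}).$$
Fix $n$, and let $z$ be either $(e_k\mathbb I_{k>n})$ or $(\varepsilon_k\mathbb I_{k>n})$. For $k\ge n$, the difference $z_{k+1}-\varepsilon_{k+1}$ is $\mathcal F_k$-measurable and $\widetilde O(k^{-1/2})$. So $\phi_k(\theta,z)-\phi_k=\widetilde O(k^{-1/2})$, and $J_k$ changes by $\widetilde O(k^{1/2})$. Also,
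$$\chi(z_{k+1})=\chi_{k+1}+(z_{k+1}-\varepsilon_{k+1})^t\nabla\chi(\varepsilon_{k+1})+\widetilde O(k^{-1}).$$
As $\chi$ and $\nabla\chi$ are centered, the martingale bound shows that $M_k$ changes by $\widetilde O(1)$. Therefore $P_k(z)=P_k+\widetilde O(k^{-1})$. The same comparison in (17) gives $\chi'(\pi_k)=-P_k'+\widetilde O(k^{-1})$.

For the noise, it follows that $T_N(z)=\sum_{k<N}P_k\chi'_{k+1}+O(1)=o(\log N)$. For the tracking errors, there is the additional term $-\sum_{k<N}P_kP_k'$. By (22), $T_N(z)/\log N$ then tends to $-\sigma\delta\ne0$ in probability. Along a subsequence, both convergences are almost sure. The law of $(e_k)_{k>n}$ is thus singular with respect to $\mu$. ∎

### D. Proof of Theorem 2

Lemma 1 applies to the corrected control. In this subsection,
$$Z_k=\vartheta_k-\theta,\qquad\pi_k=y_{k+1}-\varepsilon_{k+1},\qquad G_k=G_k(\theta,\varepsilon),\qquad c=\alpha(s-1)/4 .$$
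We define $J_k$ and $M_k$ as in Lemma 4, with $J_{-1}=I_m$.

*Step 1: first bounds.* The reset rule and Lemma 1 give $Z_k=\widetilde O(k^{-1/2})$. By (1),
$$C(R)\pi_k=-(I_d\otimes\Lambda_k^t)Z_k,\qquad\|\Lambda_k-\Psi_k\|\le\sum_{i=1}^r\|\pi_{k-i}\|.\tag{23}$$
This is a vanishing perturbation of a stable recursion with input $\widetilde O(k^{-1/2})$. Hence $\pi_k=\widetilde O(k^{-1/2})$ and $\Lambda_k-\phi_k=\widetilde O(k^{-1/3})$.

Since $\pi_k=\theta^t\Psi_k-\vartheta_k^t\Lambda_k$, Lemma 1 shows that (2) and (8) differ by $\widetilde O(k^{-1/2})$. So (8) is used for all large $k$, and then $e_{k+1}=y_{k+1}$. This proves the last claim of the theorem. It remains to show that $y$ is eventually i.i.d.

Let $\theta_j^\circ$ be the point of the $j$-th lattice closest to $\theta$. The probability that $\theta$ lies within $2^{-j/3}$ of the boundary of its cell is $O(2^{-j/12})$. By the Borel-Cantelli lemma and Lemma 1,
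$$\overline\theta_j=\theta_j^\circ\qquad\text{for all large }j.\tag{24}$$
Near $\theta$, the impulse responses of (4) and (5) and their derivatives in $\tau$ decay at a uniform geometric rate. Thus $\widehat G_k-G_k=\widetilde O(k^{-1/4})$.

Finally, $J_k\asymp k$. The upper bound follows from the law of large numbers. The lower bound follows from [A3], because (5) gives $\sum_{i\le k}\|(I_d\otimes\phi_i^t)x\|^2\lesssim\sum_{i\le k}\|G_ix\|^2$ for all $x\in\mathbb R^m$.

*Step 2: the score.* We first show that
$$\|\widehat f_n-f\|_1=O(n^{-\alpha}).\tag{25}$$
Replacing $y_i$ by $\varepsilon_i$ in (6) costs $\widetilde O(n^{\alpha-1/2})$ in $L^1$. The bias is then $O(n^{-\alpha})$, since $\nabla f\in L^1$. The centered sum is a martingale in $L^2((1+\|x\|)^{2d}dx)$, a space which embeds in $L^1$, and its increments have variance $O(i^{\alpha d})$. It contributes $\widetilde O(n^{(\alpha d-1)/2})=\widetilde O(n^{-3\alpha})$. This proves (25).

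At $n=2^j$, write $\ell=\ell_j$. By (25), $\|\widehat g-g\|_2\lesssim\ell^{-2}$. For a basis vector $u$, put
$$\widehat V=2\ell\big(\widehat g(\cdot-u/\ell)-\widehat g\big),\qquad V=(u^t\psi)g .$$
By (11), $\|\widehat V-V\|_2\lesssim\ell^{1-s}$.

Denote truncation to $[-b,b]$ by $[\,\cdot\,]_b$. We have $(u^t\widehat\psi_j)\widehat g=[\widehat V]_{\ell\widehat g}$ and $[u^t\psi]_\ell\,g=[V]_{\ell g}$. Hence
$$\big|u^t\widehat\psi_j-[u^t\psi]_\ell\big|\,g\le|\widehat V-V|+2\ell\,|\widehat g-g| .$$
Together with (12) and (25), this yields
$$\|(\widehat\psi_j-\psi)g\|_2\lesssim2^{-jc},\qquad\|\widehat{\mathcal I}_j-\mathcal I\|\lesssim2^{-jc}.\tag{26}$$
In particular, $\beta_j=\int\widehat\psi_jf=O(2^{-jc})$ and $\widehat J_k=J_k+\widetilde O(k^{1-c})$.

Next, use the identity
$$f(\cdot-\pi)-f-f\psi^t\pi=\big(g(\cdot-\pi)-g\big)^2+2gR_{-\pi}.$$
By (11) and (26), its integral against $\widehat\psi_j$ is $O(\ell_j\|\pi\|^2+\|\pi\|^s)$. Since $\ell_j\le k^{1/28}$, we obtain
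$$\widehat\psi_j(y_{k+1})=\psi(\varepsilon_{k+1})+\nu_{k+1}+\beta_j+\widehat{\mathcal I}_j\pi_k+\widetilde O(k^{-1/2-c}),\tag{27}$$
where $\nu_{k+1}$ is the conditionally centered version of $\widehat\psi_j(y_{k+1})-\psi(\varepsilon_{k+1})$. Its conditional $L^2$ norm is at most
$$\big\|\widehat\psi_j\,g(\cdot-\pi_k)-(\psi g)(\cdot-\pi_k)\big\|_2\lesssim\ell_j\|\pi_k\|+k^{-c}+\|\pi_k\|^{s-1}\lesssim k^{-c}.$$

By [A5] and Step 1, the partial sums of $x^*$ and of $y$ are $\widetilde O(k^{1/2})$. Within a dyadic block, $\widehat G_i$ is a fixed stable linear filter of $(x^*,y)$, so its partial sums obey the same bound. Summing over the blocks for the terms in $\beta_j$, and using the martingale bound for the others, we get
$$\sum_{1\le i<k}\widehat G_i^t\big(\psi(\varepsilon_{i+1})+\nu_{i+1}+\beta_j\big)=M_k+\widetilde O(k^{1/2-c}).\tag{28}$$

*Step 3: the resets stop.* Let $k_0$ be the last reset time not exceeding $k$, counting $1$ as a reset time. Outside resets, the increments of $Z_i$ are $\widetilde O(i^{-27/28})$. Solve (23) by convolution, then replace $\Lambda_{i-l}$ by $\phi_{i-l}$, $Z_{i-l}$ by $Z_i$, and $G_i$ by $\widehat G_i$. For some $\rho<1$, and uniformly in $k_0$,
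$$\pi_i=-\widehat G_iZ_i+\widetilde O(i^{-3/4})+O(\rho^{i-k_0}),\qquad k_0\le i\le k.\tag{29}$$
The last term accounts for the lags $l>i-k_0$.

Put $Y_i=\widehat J_{i-1}Z_i$. By (7), for $k_0\le i<k$,
$$Y_{i+1}-Y_i=\widehat G_i^t\big(\widehat\psi_j(y_{i+1})+\widehat{\mathcal I}_j\widehat G_iZ_i\big)+\widehat J_i\xi_{i+1}.$$
Insert (27) and (29), and sum using (28). Uniformly in $k_0$,
$$Y_k-M_k=Y_{k_0}-M_{k_0}+\widetilde O(k^{1/2-c}).\tag{30}$$
Now $Y_{k_0}=O(\sqrt{k\log k})$ by Lemma 1, and $M_k=O(\sqrt k\log k)$. Hence $Z_k=O(k^{-1/2}\log k)$. The next value proposed by (7) obeys the same bound, so it triggers no reset when $k$ is large.

Thus $k_0$ is eventually constant. Then (29) and (30) give (13), and Lemma 4 applies.

*Step 4: integration over one perturbation.* Fix $\gamma>0$. Let $E_N$ be the event on which the following three conditions hold.

- There is no reset at times $n,\dots,N$.
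- Every pilot $\overline\theta_j$ used at times $n,\dots,N-1$ equals $\theta_j^\circ$.
- The ratio $L_{n,N}$ satisfies the inequality in (14).

By (24) and Step 3, we can choose $n$ and $\kappa$ so that $\mathbb P(E_N)\ge1-\gamma$ for all $N>n$.

Write $\Xi=(W,\xi_n)$, where $W$ consists of $\varepsilon_1,\dots,\varepsilon_n$ and all the other auxiliary variables. Then $W$ is independent of $\xi_n$. It determines $y_1,\dots,y_n$, the matrix $\widehat J_{n-1}$, and the value proposed for $\vartheta_n-\xi_n$.

On $E_N$, all later quantities $\widehat G_k$, $\widehat\psi_j$ and $\widehat J_k$ are computed from $y$, $\widehat J_{n-1}$ and the points $\theta_j^\circ$. They are thus functions of $(W,v)$ alone. Consequently, there is a function $\Theta_N$ such that
$$Z_N=\xi_n+\Theta_N(W,v)\qquad\text{on }E_N .$$
Let $\kappa'$ bound the density of $\xi_n$. Integrating first over $\xi_n$,
$$\mathbb E^v[L_{n,N}\mathbb I_{E_N}]\le\kappa\kappa'N^{m/2}\int_{\mathbb R^m}e^{-N\|x\|^2/\kappa}\,dx .$$
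This bound does not depend on $N$ or $v$, and Lemma 2 completes the proof. ∎

### E. Proof of Theorem 3

Exact coupling would allow one to estimate $\lambda$ as accurately as if $\theta$ were known. We rule this out by Bahadur's argument on superefficiency [3], because Stein's orthogonality condition [28] fails.

Work along a subsequence on which the averages of $x_k^*$ converge to some $a\ne0$ and those of $(x_k^*)^2$ converge too. Write $\beta=(\theta,\lambda)$, and let $\mathcal A$ be the set in the statement.

Let $\widehat\lambda_n$ be an asymptotically efficient estimator for i.i.d. samples from the smooth family $(f_\lambda)$, applied to the errors $e_k$ with $\sqrt n<k\le n$. Denote the location score of $f_\lambda$ by $\psi_\lambda$, and its scale score by $\chi_\lambda(x)=(x\psi_\lambda(x)-1)/\lambda$. For $\beta\in\mathcal A$,
$$\sqrt n(\widehat\lambda_n-\lambda)\xrightarrow{\mathcal L}\mathcal N(0,1/\mathcal J_{22}),\qquad\mathcal J_{22}=\int\chi_\lambda^2f_\lambda.\tag{31}$$

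Whatever the control law, the likelihood ratio of $\beta+h/\sqrt n$ to $\beta$ at time $n$ is
$$\prod_{k<n}\frac{f_{\lambda+h_2/\sqrt n}\big(\varepsilon_{k+1}-h_1X_k/\sqrt n\big)}{f_\lambda(\varepsilon_{k+1})}.$$
For $\beta\in\mathcal A$, (3) shows that $X_k=\widetilde O(1)$, that the averages of $X_k$ tend to $a$, and that those of $X_k^2$ tend to a constant. The first three derivatives of the log density in location and scale are locally dominated by variables with all moments.

By Taylor's formula and the martingale central limit theorem, the log ratio converges in law to $\mathcal N(-h^t\mathcal Jh/2,\,h^t\mathcal Jh)$. Here $\mathcal J_{22}$ is as in (31), and
$$\mathcal J_{12}=a\int\psi_\lambda\chi_\lambda f_\lambda=-\frac a{\lambda^2}\,\mathbb E\big[(1-V)^2(\log V-\mathbb E\log V)\big]=-\frac a{\lambda^2}\ne0,$$
where $V$ is a standard exponential variable.

Put $\varphi_n(\beta)=\mathbb P_\beta(\widehat\lambda_n>\lambda)$. The Borel set $\mathcal A'=\{\varphi_n\to1/2\}$ contains $\mathcal A$. By dominated convergence and continuity of translations in $L^1$, for each $h$,
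$$\mathbb I_{\mathcal A'}(\beta)\,\big|\varphi_n(\beta+h/\sqrt n)-1/2\big|\longrightarrow0\qquad\text{in }L^1_{\rm loc}(d\beta).$$
Along a further subsequence, this convergence holds pointwise outside a null set, for all rational $h$.

Suppose that some $\beta\in\mathcal A$ lies outside this null set, and let $h$ be rational with $h_2>0$. The test which rejects $\beta$ when $\sqrt n(\widehat\lambda_n-\lambda)>h_2$ has limiting power $1/2$ at $\beta+h/\sqrt n$. By (31), its limiting level is $\mathbb P(\mathcal N(0,1)>h_2\sqrt{\mathcal J_{22}})$. The Neyman-Pearson lemma forces $h^t\mathcal Jh\ge\mathcal J_{22}h_2^2$, that is,
$$\mathcal J_{11}h_1^2+2\mathcal J_{12}h_1h_2\ge0 .$$
This fails for $h_2=1$ and a small $h_1$ of sign opposite to that of $\mathcal J_{12}$. Hence $\mathcal A$ is a null set. ∎

## VI. CONCLUSION

An adaptive tracker with diverging regret can produce errors which are eventually an exact i.i.d. sample from the noise density. For causal and excited ARX models whose noise has all moments, least squares does so precisely when the noise is Gaussian. Under [A1] to [A5], a kernel density estimator placed inside the loop achieves it for ARMAX models with an unknown density.

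Our results hold at each fixed $(\theta,f)$, with no claim of uniformity and no rate for $\Delta_n$. We have not classified the unmodified ELS tracker when $r\ge1$, nor treated unexcited systems. References whose averages tend to zero more slowly than [A5] allows also remain open.

## REFERENCES

[1] K. J. Åström and B. Wittenmark, On self tuning regulators, *Automatica*, 9, (1973), pp. 185-199.

[2] D. Bachmann and H. Dette, A note on the Bickel-Rosenblatt test in autoregressive time series, *Stat. Prob. Letters*, 74, (2005), pp. 221-234.

[3] R. R. Bahadur, On Fisher's bound for asymptotic variances, *Ann. Math. Statist.*, 35, (1964), pp. 1545-1552.

[4] B. Bercu, Central limit theorem and law of iterated logarithm for least squares algorithms in adaptive tracking, *SIAM J. Control Optim.*, 36, (1998), pp. 910-928.

[5] B. Bercu and B. Portier, Kernel density estimation in adaptive tracking, *Proc. 47th IEEE Conference on Decision and Control*, Cancun, 2008.

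[6] B. Bercu and B. Portier, Kernel density estimation and goodness-of-fit test in adaptive tracking, *SIAM J. Control Optim.*, 47, (2008).

[7] P. J. Bickel, On adaptive estimation, *Ann. Statist.*, 10, (1982), pp. 647-671.

[8] P. J. Bickel and M. Rosenblatt, On some global measures of the deviations of density function estimates, *Ann. Statist.*, 1, (1973), pp. 1071-1095.

[9] R. L. Brown, J. Durbin and J. M. Evans, Techniques for testing the constancy of regression relationships over time, *J. Roy. Statist. Soc. B*, 37, (1975), pp. 149-192.

[10] H. F. Chen and L. Guo, Identification and Stochastic Adaptive Control, *Birkhäuser*, Boston, 1991.

[11] R. A. Davis and L. Fernandes, Sample splitting and assessing goodness-of-fit of time series, arXiv:2403.07158, (2024).

[12] M. Duflo, Random Iterative Models, *Springer Verlag*, Berlin, 1997.

[13] S. Goldstein, Maximal coupling, *Z. Wahrsch. Verw. Gebiete*, 46, (1979), pp. 193-204.

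[14] L. Guo, Convergence and logarithm laws of self-tuning regulators, *Automatica*, 31, (1995), pp. 435-450.

[15] L. Guo and H. F. Chen, The Åström-Wittenmark self-tuning regulator revisited and ELS-based adaptive trackers, *IEEE Trans. Automat. Control*, 36, (1991), pp. 802-812.

[16] P. Hall and C. C. Heyde, Martingale Limit Theory and Its Application, *Academic Press*, New York, 1980.

[17] R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell, Reproducibility in learning, *Proc. 54th ACM Symposium on Theory of Computing*, 2022.

[18] T. Jeulin and M. Yor, Filtration des ponts browniens et équations différentielles stochastiques linéaires, *Séminaire de Probabilités XXIV*, (1990), pp. 227-265.

[19] E. V. Khmaladze, Martingale approach in the theory of goodness-of-fit tests, *Theory Probab. Appl.*, 26, (1981), pp. 240-257.

[20] J.-P. Kreiss, On adaptive estimation in stationary ARMA processes, *Ann. Statist.*, 15, (1987), pp. 112-133.

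[21] P. R. Kumar, Convergence of adaptive control schemes using least-squares parameter estimates, *IEEE Trans. Automat. Control*, 35, (1990), pp. 416-424.

[22] A. Lagnoux, T. M. N. Nguyen and F. Proïa, On the Bickel-Rosenblatt test of goodness-of-fit for the residuals of autoregressive processes, arXiv:1706.09811, (2017).

[23] T. L. Lai and C. Z. Wei, Extended least squares and their applications to adaptive control and prediction in linear systems, *IEEE Trans. Automat. Control*, 31, (1986), pp. 898-906.

[24] T. L. Lai and Z. Ying, Efficient recursive estimation and adaptive control in stochastic regression and ARMAX models, *Statistica Sinica*, 16, (2006).

[25] S. Lee and S. Na, On the Bickel-Rosenblatt test for first-order autoregressive models, *Stat. Prob. Letters*, 56, (2002), pp. 23-35.

[26] Z. Liu, Control and identification in least-squares self-tuning regulation with unknown input gain, arXiv:2609.11831, (2026).

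[27] P. K. Sen, Invariance principles for recursive residuals, *Ann. Statist.*, 10, (1982), pp. 307-312.

[28] C. Stein, Efficient nonparametric testing and estimation, *Proc. Third Berkeley Symp. Math. Statist. Probab.*, 1, (1956), pp. 187-195.

[29] C. Z. Wei, On predictive least squares principles, *Ann. Statist.*, 20, (1992), pp. 1-42.
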